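# Branching on Congruences Is Exponentially Stronger than Branch-and-Cut for General Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection method of Williams and Hooker branches on residues of linear forms, whereas branch-and-cut works with split disjunctions. We show that splits cannot efficiently replace residues. We give infeasible integer programmes with $n$ variables and $O(n)$ constraints that projection refutes with $O(n)$ nodes, while every branch-and-cut proof in the same variables takes $2^{\Omega(n)}$ steps, even with arbitrary splits and split cuts. A tree with $S$ leaves and $c$ branchings on prime moduli can always be replaced by a conventional tree with at most $(S/(c+1))^{c+1}$ leaves, and our examples come within a factor $2^{c+2}$ of this bound. No prime modulus can be efficiently simulated by the others, and some problems need exponential trees whatever moduli are used. These examples have exponentially large coefficients. A second family, with polynomially bounded coefficients and variable ranges, has trees of linear size when parity branching is allowed, but requires $2^{\Omega(n^{1/8})}$ steps of branch-and-cut. The case of 0-1 variables is left open.

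*Keywords:* integer programming, projection, congruences, branch-and-cut, stabbing planes

## 1. Introduction

We ask whether anything is gained by viewing an integer programme (IP) as a problem over sublattices. Williams and Hooker [20] arrived at this view by projection. It led them to an algorithm whose branches fix the residues of linear forms, and whose tree has depth bounded by the number of variables. Depth alone does not establish an advantage, because the tree can be very wide, and because conventional branching also has bounded depth once arbitrary split disjunctions are allowed. The comparison that matters is of total size.

We show that the advantage can be exponential. There is a family of infeasible IPs with $3k+1$ variables on which the projection algorithm, with a suitable variable order, creates $O(k)$ nodes. Every branch-and-cut proof for the same problem takes at least $2^{k-2}$ steps. The proof may branch on any split and add any split cut, with no restriction on coefficients. It may not introduce new integer variables.

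The same family determines how much a congruence can save. We prove that $c$ branchings on prime moduli can be removed from a tree with $S$ leaves, leaving at most $(S/(c+1))^{c+1}$ leaves, and that the exponent $c+1$ is necessary. We also find that each prime modulus can give an exponential saving over all the other primes together, and that some problems remain exponentially hard when every modulus is available.

These examples use variables with exponentially large ranges, and their gap becomes at most quasi-polynomial when the ranges are made polynomial. Our last result shows that large numbers are not the source of the advantage. We construct IPs with $3n+1$ variables, all of whose coefficients and ranges are polynomial in $n$. They have trees with $4n+2$ leaves if one may branch on the parity of single variables, but they require $2^{\Omega(n^{1/8})}$ steps of branch-and-cut. The proof uses the geometry of numbers to reduce a small tree to a short sequence of questions about parities.

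Section 2 describes related work. Sections 3 and 4 introduce the two kinds of branching and convert one into the other. Section 5 proves the first separation, and Sections 6 and 7 prove the second.

## 2. Previous Work

Projection of an IP by means of congruences is due to Williams [19], and the branching algorithm considered here appears in [20]. Basu, Martin, Ryan and Wang [2] showed that the resulting disjunctions are not needed to *describe* a projection. Our question is whether they are needed for short proofs. Enumeration of residue classes also underlies recent algorithms for block-structured IPs [10, 17].

Trees that branch on arbitrary splits are known in proof complexity as stabbing planes proofs [3], and they simulate branch-and-cut [1, 3]. Exponential lower bounds for polytopes with exponentially many facets appear in [6, 9]. Gläser and Pfetsch [13] obtained bounds of the form $2^{n^{\Omega(1)}}$ for compact formulations by interpolation. Parity branching without inequalities is studied in [15]; see [5] for a recent lower bound.

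The obvious candidates for a separation are inconsistent linear systems over a finite field. However, their clausal encodings have stabbing planes and cutting plane proofs of quasi-polynomial size [3, 6, 11]. We know of no earlier exponential separation between congruence branching and general splits.

Several of our techniques have precedents. Section 5 counts the fractional points that one split can remove, as is done in [7]. It places differently oriented sets over the vertices of a cube, as in the construction of Dash et al. [8]. The layered example of Section 6 is modelled on pebbling formulas [4]. Section 7 uses Spira's balancing of trees [18], alternates between shrinking a set and restoring its structure as in lifting theorems [12], and enforces only the sparse consequences of a parity system as in [14].

## 3. Conventional Branching

We consider proofs that a rational polytope $P$ contains no integer point. A proof of optimality is the special case in which a constraint of $P$ requires an improvement in the objective.

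A *split* is a disjunction "$\ell\le 0$ or $\ell\ge 1$", where $\ell$ is an affine function that is integer valued on the integer points. A *split tree* starts with $P$ at the root and branches on a split at each internal node. The inequalities accumulated at each leaf must have no real solution.

A *split cut* for a polytope is a rational inequality that is valid on both sides of some split. This includes Chvátal-Gomory, Gomory mixed-integer and mixed-integer rounding cuts. In a *branch-and-cut proof*, each step either branches on a split or adds a split cut for the current polytope. The following known fact [1, 3] lets us confine attention to trees.

**Lemma 1.** *A branch-and-cut proof with $s$ steps yields a split tree with at most $2s$ splits.*

*Proof.* Scale a cut to the form $\alpha x\le\beta$ with $\alpha,\beta$ integral, and branch on $\alpha x\le\beta$ or $\alpha x\ge\beta+1$. The second branch is closed by the split from which the cut was derived. $\square$

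Our running example is the following, where $p$ is prime and $W=p2^k$.

$$
\begin{aligned}
&0\le x_j\le pW\delta_j, && j=1,\dots,k\\
&0\le py_j-x_j\le pW(1-\delta_j), && j=1,\dots,k\\
&x_1+\dots+x_k=pz+1\\
&x_j,y_j,\delta_j,z\in\mathbb Z
\end{aligned}\tag{1}
$$

The inequalities force $\delta_j\in\{0,1\}$ and $x_j=p\delta_jy_j$. Every $x_j$ is therefore divisible by $p$, and (1) is infeasible. The reason for the divisibility depends on $\delta_j$. We will see that a congruence can record this conclusion without the reason, while a split cannot.

## 4. Branching on Congruences

We first apply the algorithm of [20] to (1) with $p=2$.

*Step 1.* We project out $y_1$ from $x_1\le 2y_1\le x_1+2W(1-\delta_1)$. This introduces an auxiliary variable $u\in\{0,1\}$ and yields

$$u\le 2W(1-\delta_1),\qquad x_1+u\equiv 0\pmod 2 .$$

We branch on $u$.

*Step 2.* In the branch $u=1$ we project out the complemented variable $1-\delta_1$. Its lower bound rounds up to 1, which gives $x_1\le0$. Since $x_1$ is odd and nonnegative, projecting it out gives $1\le 0$ in each of at most two scenarios.

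*Step 3.* In the branch $u=0$ we retain the fact that $x_1$ is even and treat $y_2,\dots,y_k$ in the same way. Finally we project out $z$. One scenario has inconsistent congruences, and the other contains $1\le0$.

The tree has $O(k)$ nodes. To study such reasoning independently of the elimination procedure, we add congruence branching to split trees.

A node of a *congruence tree* carries a polytope and a coset $\Gamma$ of a full-rank sublattice. At the root these are $P$ and the whole integer lattice. A *form for $\Gamma$* is an affine function that is integer valued on $\Gamma$. An internal node selects such a form $\ell$ and does one of two things.

1. It branches on $\ell\le0$ or $\ell\ge1$, leaving $\Gamma$ unchanged.
2. It selects a modulus $m\ge2$ and partitions $\Gamma$ into $m$ cosets according to the residue of $\ell$, leaving the polytope unchanged.

In the second case we require all $m$ residues to occur, which can be arranged by rescaling $\ell$ and reducing $m$. The polytope at each leaf must be empty. Split cuts relative to $\Gamma$ can be accommodated as in Lemma 1. A composite modulus can be replaced by successive prime moduli without changing the number of leaves.

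Congruences can always be removed, at the following cost.

**Theorem 1.** *Suppose $P$ has a congruence tree with $S$ leaves and $c$ congruence nodes, all with prime moduli. Then $P$ has a split tree with at most $(S/(c+1))^{c+1}$ leaves.*

*Proof.* We show by induction that a subtree with $S$ leaves and $c$ congruence nodes, whose root has coset $\Gamma$, can be replaced by a tree that uses only splits on forms for $\Gamma$. The new tree will have at most $s_0s_1\cdots s_c$ leaves, for some positive integers $s_i$ with sum $S$. The theorem then follows from the inequality of arithmetic and geometric means.

The claim is clear at a leaf. At a split node it follows from

$$\prod_{i\ge0}s_i+\prod_{i\ge0}t_i\ \le\ (s_0+t_0)\prod_{i\ge1}s_i\prod_{i\ge1}t_i .\tag{2}$$

Consider a congruence node with prime modulus $p$. Let its children have cosets $\Gamma_0,\dots,\Gamma_{p-1}$ and converted trees $T_0,\dots,T_{p-1}$. Let $T_i$ have $N_i$ leaves, with the numbering chosen so that $N_0$ is smallest.

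We follow $T_0$. A split whose form $\ell$ is integer valued on all of $\Gamma$ is kept. Otherwise, $\ell$ modulo 1 takes the values $0,1/p,\dots,(p-1)/p$, one on each $\Gamma_i$. By splitting on integer shifts of $p\ell$ we create the branches

$$\ell\le0,\quad \ell=1/p,\quad\dots,\quad \ell=(p-1)/p,\quad \ell\ge1 .$$

The first and last continue as in $T_0$.

The branch $\ell=j/p$ corresponds to one coset $\Gamma_i$ with $i\neq0$, and we attach $T_i$ to it. If $\ell'$ is a form for $\Gamma_i$, then $\ell'$ and $\ell-j/p$ induce characters of the same group of order $p$, and the second is nontrivial. So $\ell'+t(\ell-j/p)$ is a form for $\Gamma$ for some integer $t$. It agrees with $\ell'$ on this branch and can be used in its place.

With $N'=N_1+\dots+N_{p-1}$, the number of leaves is at most $N_0+(N_0-1)N'\le N_0N'$. Applying (2) repeatedly to $N'$ gives a product of the required kind. $\square$

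## 5. An Exponential Separation

We now show that (1) is hard unless the modulus $p$ is used.

**Theorem 2.** *Let $p$ be prime.*

*(a) Problem (1) has a congruence tree with at most $4pk$ leaves in which every modulus is $p$.*

*(b) Every congruence tree for (1) in which no modulus is divisible by $p$ contains at least $2^{k-1}$ splits.*

*Proof.* (a) Branch on $x_1,\dots,x_k$ modulo $p$ in turn, continuing each time in the branch with residue zero. In a branch $x_j\equiv i$ with $0<i<p$, split on $\delta_j$. If $\delta_j\le0$, the form $(x_j-i)/p+1$ is constant and fractional on the polytope. If $\delta_j\ge1$, the same holds for $(x_j-i)/p-y_j+1$. Four leaves therefore close the branch. When all residues are zero, the form $\sum_jx_j/p-z$ equals $1/p$, and two more leaves suffice.

(b) Choose $\delta\in\{0,1\}^k$ and $y\in\{0,\dots,W\}^k$ uniformly and independently. Setting

$$x_j=p\delta_jy_j,\qquad z=\sum_j\delta_jy_j-\frac1p$$

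gives a point $\xi$ of the linear relaxation. Let $m$ be the product of all moduli in the tree, and choose an integer $t$ with $tm\equiv1\pmod p$. Adding $tm/p$ to the $z$-coordinate of $\xi$ gives an integer point $\hat\xi$.

Walk down the tree, following $\hat\xi$ at congruence nodes and $\xi$ at splits. The current polytope always contains $\xi$, and the current coset contains $\hat\xi$. The walk cannot reach a leaf, so it stops at a split with $0<\ell(\xi)<1$. We bound the probability of stopping at a given node.

The index of the node's lattice divides $m$, so the variables have integer coefficients in $m\ell$. Let those of $x_j,y_j,z$ be $a_j,b_j,\gamma$. If the walk reaches the node, then $\ell(\hat\xi)$ is an integer and

$$\ell(\xi)=\ell(\hat\xi)-t\gamma/p .$$

The walk can therefore stop there only if $p\nmid\gamma$ and $\ell(\xi)\in\{1/p,\dots,(p-1)/p\}$.

Suppose $p\nmid\gamma$. For fixed $\delta$, the quantity $m\ell(\xi)$ is an affine function of $y$ in which $y_j$ has coefficient

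$$b_j+\delta_j(pa_j+\gamma).$$

Since $pa_j+\gamma\ne0$ for every $j$, at most one $\delta$ makes all these coefficients vanish. For any other $\delta$, the value $\ell(\xi)$ equals a given number with probability at most $1/(W+1)$. The probability of stopping at the node is thus at most

$$2^{-k}+\frac{p-1}{W+1}\le 2^{1-k}.$$

As the walk always stops, there are at least $2^{k-1}$ splits. $\square$

**Corollary 1.**

*(a) Every branch-and-cut proof for (1) has at least $2^{k-2}$ steps.*

*(b) If $2^k<p<2^{k+1}$, then (1) has encoding length $O(k^2)$, and every congruence tree for it has at least $2^{k-1}$ leaves.*

*(c) For all integers $c\ge0$ and $h\ge1$, some IP has a congruence tree with $c$ parity branchings and $S=(c+1)2^{h+1}$ leaves, while all its split trees have at least $2^{-c-2}(S/(c+1))^{c+1}$ leaves.*

*Proof.* Part (a) follows from Theorem 2(b) and Lemma 1. For (b), either Theorem 2(b) applies or some node has at least $p$ children.

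For (c), take $p=2$ and $k=h(c+1)$, and divide the indices into $c+1$ groups of size $h$. For each of the first $c$ groups, branch on the parity of its sum of $x_j$s and continue in the even branch. In the odd branch, enumerate the group's $2^h$ values of $\delta$. The sum then equals $2\sum\delta_jy_j$ on the polytope, so one further split closes each case.

For the last group, enumerate its values of $\delta$ without a parity branching. The equation in (1) then says that a form equals $1/2$, and one split closes each case. There are $S$ leaves in all. The bound $2^{k-1}$ of Theorem 2(b) equals the number stated. $\square$

## 6. Small Domains

The large value of $W$ is essential in (1). Suppose $p=2$ and $W$ is small. A split tree can enumerate the values of $z$, so that $\sum_j x_j$ is a known odd number. It can then enumerate the sum of half of the $x_j$s and continue with whichever half is odd. This isolates an odd $x_j$ with $(kW)^{O(\log k)}$ leaves.

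To obtain a separation with small numbers, we stack copies of the example. Finding an odd variable in one layer then only starts a new search in the layer below.

Let $k$ be large, and put $N=k^3$, $n=kN$ and $W=n^{24}$. Fix an $N\times N$ matrix $M$ with entries in $\{0,1\}$ such that

$$\text{for no nonzero }b\in\mathbb F_2^N\text{ do both }b\text{ and }M^{\mathsf T}b\text{ have at most }N/10\text{ nonzero entries.}\tag{3}$$

There are at most $2^{0.47N}$ vectors with so few nonzero entries. A uniformly random $M$ therefore violates (3) with probability at most $2^{-0.06N}$.

The integer variables are $z$ and vectors $x^t,u^t,\delta^t\in\mathbb Z^N$ for the *layers* $t=1,\dots,k$. We put $x^0=0$ and use the abbreviation $y^t=2u^t+Mx^{t-1}$. The index $j$ runs over all $n$ *positions* in all layers. The constraints are

$$
\begin{aligned}
&0\le x_j\le W\delta_j,\qquad 0\le y_j-x_j\le W(1-\delta_j), && j=1,\dots,n\\
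&\textstyle\sum_{j\text{ in layer }k}x_j=2z+1 .
\end{aligned}\tag{4}
$$

There are $3n+1$ variables, $4n$ inequalities and one equation. All coefficients, and all coordinates of points in the linear relaxation, have absolute value at most $n^{25}$.

**Theorem 3.**

*(a) Problem (4) has a congruence tree with $4n+2$ leaves in which each congruence node branches on the parity of one variable.*

*(b) Every split tree for (4) has $2^{\Omega(n^{1/8})}$ leaves. Hence every branch-and-cut proof has $2^{\Omega(n^{1/8})}$ steps.*

*Proof of (a).* Branch on the parity of each $x_j$, in increasing order of layers, and continue in the even branch. When $x_j$ is reached, $y_j$ is even on the current coset. In the odd branch, split on $\delta_j$. The form $(x_j+1)/2$ equals $1/2$ if $\delta_j\le0$, and the form $(y_j-x_j+1)/2$ equals $1/2$ if $\delta_j\ge1$. Four leaves therefore close this branch. When all the $x_j$s are even, one split contradicts the equation. $\square$

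## 7. The Lower Bound for Small Domains

We now prove Theorem 3(b). The idea is to fix $\delta$ and maintain a polytope of fractional solutions that is wide in every integer direction not yet fixed. We repeatedly shrink it so that fewer splits are responsible for removing its points. When an integer direction becomes narrow, we fix its value, with a carefully chosen parity. Eventually one split must remove the whole polytope, and the chosen parities will make this impossible.

Let $R=\lfloor\eta k\rfloor$, where $\eta>0$ is a small absolute constant to be fixed in Lemma 4. Suppose (4) has a split tree with $S$ leaves, where

$$(5S)^{\lceil\log_{4/3}S\rceil}\le 2^R .\tag{5}$$

We derive a contradiction for large $k$. This gives $\log S=\Omega(\sqrt k)=\Omega(n^{1/8})$.

Given $\delta\in\{0,1\}^n$, each $y\in[0,W]^n$ determines a point of the linear relaxation, namely

$$x_j=\delta_jy_j,\qquad u^t=\tfrac12(y^t-Mx^{t-1}),\qquad z=\tfrac12\Bigl(\sum_{j\text{ in layer }k}x_j-1\Bigr).$$

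For a split node $v$, let $g_v(y)$ be twice the value of its form at this point. Then $g_v$ is an affine function with integer coefficients and integer constant term. Each $y$ travels down the tree and *stops* at a node $v$ with $0<g_v(y)<2$. For a set $K$, let $U(K)$ be the set of nodes at which points of $K$ stop. We call the gradients of the $g_v$s and the unit vectors *basic*.

Write $w_f(K)=\max_K fy-\min_K fy$. We use two standard facts about convex bodies $K$ of dimension at most $n$. First, if $K$ has no integer point, then $w_f(K)\le n^3$ for some nonzero integer vector $f$. This holds for large $n$ by the $O(n^2)$ flatness theorem of [16]. Second, the centroid $\bar y$ of $K$ satisfies the Minkowski-Radon inclusion

$$K-K\subseteq(n+1)(K-\bar y).\tag{6}$$

A *state* consists of the following.

- Integer vectors $f_1,\dots,f_r$ that extend to a basis of $\mathbb Z^n$ and satisfy $\|f_i\|_\infty\le2^{R+i-1}$.
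- Integers $a_1,\dots,a_r$, which define the flat $F=\{y\mid f_iy=a_i,\ i\le r\}$.
- A polytope $K\subseteq F\cap[0,W]^n$ of full dimension in $F$, defined within $F$ by inequalities whose normals are basic up to sign.

The *width* of the state is the infimum of $w_f(K)$ over integer vectors $f$ outside the span of $f_1,\dots,f_r$. Its *mass* $\mu(K)$ is $W^{-n}$ times the volume of $K$, normalised so that the lattice $F\cap\mathbb Z^n$ has determinant 1. We put $\varepsilon=1/(4n)$.

The first lemma reduces the number of splits involved.

**Lemma 2.** *Suppose a state has width at least $n^8$ and $|U(K)|\ge2$. Then some $K_1\subseteq K$ defines a state in the same flat with width at least $n^5$, such that $\mu(K_1)\ge\mu(K)/(5S)$ and $|U(K_1)|\le\frac34|U(K)|$.*

*Proof.* Let $s=|U(K)|$, and let $v$ be a lowest node whose subtree contains at least $s/4$ members of $U(K)$. This subtree contains at most $2\lceil s/4\rceil-1\le3s/4$ of them. The set $Z$ of points that reach $v$ is defined by fewer than $S$ halfspaces. Points of $Z$ stop in the subtree of $v$, and other points stop outside it. The bound on $|U(K_1)|$ therefore holds whenever $K_1$ lies inside $Z$ or is disjoint from it.

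If $\mu(K\cap Z)\ge\mu(K)/2$, take $K_1=K\cap Z$. By forming cones over a section of $K$, we see that a slab of width $w$ in direction $f$ contains at most a fraction $nw/w_f(K)$ of its volume. Hence $w_f(K_1)\ge w_f(K)/(2n)$.

Otherwise, let $K^\circ=(1-\varepsilon)K+\varepsilon\bar y$. This has at least $3/4$ of the mass of $K$, so $\mu(K^\circ\setminus Z)\ge\mu(K)/4$. One of the halfspaces defining $Z$ excludes a part of $K^\circ$ of mass at least $\mu(K)/(4S)$. There is therefore a closed halfspace $H$, parallel to and disjoint from that one, with $\mu(K^\circ\cap H)\ge\mu(K)/(5S)$. Take $K_1=K\cap H$.

To bound its width, choose $y\in K^\circ\cap H$. For each $d\in K-K$, both points $y\pm\varepsilon d/(n+1)$ lie in $K$ by (6), and at least one lies in $H$. Hence $w_f(K_1)\ge\varepsilon w_f(K)/(n+1)$. In both cases the new width is at least $n^5$. $\square$

The second lemma restores the width. It also shows that the directions fixed in doing so have short descriptions.

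**Lemma 3.** *Suppose a state has width at least $n^5$ and $\mu(K)\ge2^{-R}W^{-r/2}$. Then there are $r'$, with $r\le r'\le R$, and integer vectors $f_{r+1},\dots,f_{r'}$ with the following properties.*

*(a) Each new $f_i$ is at distance less than $1/2$, in the maximum norm, from a real linear combination of $f_1,\dots,f_{i-1}$ and at most $R$ basic vectors.*

*(b) For any prescribed parities, there are integers $a_{r+1},\dots,a_{r'}$ with those parities such that $K'=\{y\in K\mid f_iy=a_i,\ r<i\le r'\}$ defines a state of width at least $n^8$ and mass at least $\mu(K)W^{-(r'-r)/2}$.*

*Proof.* We begin with a volume estimate. Let $h_1,\dots,h_q$ be real vectors with $w_{h_i}(K)\le1$. Let $D$ be the largest absolute value of a minor of order $r+q$ of the matrix with rows $f_1,\dots,f_r,h_1,\dots,h_q$, taking $D=1$ if there are no rows. Then

$$D\,\mu(K)\le W^{-r-q}.\tag{7}$$

Indeed, if $D>0$ is attained on the columns $J$, use these rows and the $y_j$ with $j\notin J$ as coordinates. The image of $K$ has $(n-r)$-dimensional volume $DW^n\mu(K)$, and it lies in a box of volume $W^{n-r-q}$.

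*Choice of the vectors.* Given $f_1,\dots,f_{i-1}$, call an integer vector $f$ outside their span *narrow* if adding some real combination of them to $f$ gives a vector $\tilde f$ with $w_{\tilde f}(K)\le n^{11}$. While a narrow $f$ exists, choose $f_i$ so that $f_1,\dots,f_i$ is a basis of the integer vectors in the span of $f_1,\dots,f_{i-1},f$. Modulo the earlier vectors, $f$ is a nonzero integer multiple of $f_i$, so $f_i$ is also narrow. Let $r'$ be the final number of vectors.

Let $D_i\ge1$ be the largest absolute minor of order $i$ of $f_1,\dots,f_i$. For $r\le i\le r'$, apply (7) to $n^{-11}\tilde f_{r+1},\dots,n^{-11}\tilde f_i$. Since $n^{11}\le W^{1/2}$, we get

$$D_i\le2^RW^{-i/2}.$$

Thus $r'\le R$ and $D_i\le2^R$.

We can also arrange the required bound on $\|f_i\|_\infty$. Write $f_i$ as a real combination of $f_1,\dots,f_{i-1}$ plus a remainder that vanishes on the columns attaining $D_{i-1}$. By Cramer's rule, the entries of the remainder have absolute value at most $D_i/D_{i-1}\le2^R$. Subtracting integer multiples of the earlier vectors makes the coefficients of the combination at most 1 in absolute value. By induction, $\|f_i\|_\infty\le2^{R+i-1}$.

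*Proof of (a).* Scale each basic vector that is not constant on $F$ to have width 1 on $K$. Among these, choose $h_1,\dots,h_q$ to maximise $(W/2)^qD$, with $D$ as in (7) and $q=0$ allowed. The maximum is at least $D_r\ge1$, and by (7) it is at most $2^{R-q}$. So $q\le R$.

Appending another scaled basic vector produces minors of absolute value at most $2D/W$. By Cramer's rule again, every scaled basic vector is within $2/W$ of the span of $f_1,\dots,f_r,h_1,\dots,h_q$.

Now apply linear programming duality to $\max_K\tilde f_iy$. Modulo $f_1,\dots,f_r$, this writes $\tilde f_i$ as a nonnegative combination of scaled normals of the inequalities defining $K$. The same combination of their slacks at $\bar y$ equals $\max_K\tilde f_iy-\tilde f_i\bar y\le n^{11}$. Each slack is at least $1/(n+1)$ by (6), so the multipliers sum to at most $(n+1)n^{11}$. The distance in (a) is therefore at most $2(n+1)n^{11}/W<1/2$.

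*Proof of (b).* If $r'=r$, there is no narrow vector and the claim is immediate. Otherwise, let $t=r'-r$ and $\Pi y=(f_{r+1}y,\dots,f_{r'}y)$. A triangular change of coordinates with determinant 1 shows that $\Pi K$ has volume at most $n^{11t}$. Some section $\{y\in K\mid\Pi y=\Pi y^*\}$, with $y^*\in K$, therefore has mass at least $n^{-11t}\mu(K)$.

The body $\varepsilon\Pi K$ has width at least $\varepsilon n^5>2n^3$ in every nonzero integer direction. By flatness, each of its translates meets every coset of $2\mathbb Z^t$. We can thus choose $y'\in K$ so that the point

$$y^0=(1-2\varepsilon)y^*+\varepsilon\bar y+\varepsilon y'$$

has $\Pi y^0$ integral with the prescribed parities. Let $K'$ be the section through $y^0$.

This section contains a copy of the section through $y^*$, scaled by $1-2\varepsilon$. Hence $\mu(K')\ge\frac12n^{-11t}\mu(K)\ge W^{-t/2}\mu(K)$. By (6), it also contains

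$$y^0+\frac{\varepsilon}{n+1}\bigl((K-K)\cap\ker\Pi\bigr).$$

By duality, the maximum of $f$ over $(K-K)\cap\ker\Pi$ is the minimum of $w_{\tilde f}(K)$ over all $\tilde f$ that differ from $f$ by a real combination of $f_1,\dots,f_{r'}$. No narrow vector remains, so this exceeds $n^{11}$ for every integer $f$ outside their span. The new width is at least $2\varepsilon n^{11}/(n+1)\ge n^8$. $\square$

It remains to choose $\delta$ and the parities. For this we describe, without reference to $\delta$, all the vectors that Lemma 3 can produce.

A *template* $\tau$ assigns two numbers $\tau_{j0},\tau_{j1}$ to each position $j$. Its value at $\delta$ is the vector $\tau(\delta)$ with entries $\tau_{j,\delta_j}$. Each unit vector is the value of a constant template.

The gradient of each $g_v$ is also the value of a fixed template. Let the form at $v$ have coefficients $e^t$ on $x^t$, $b^t$ on $u^t$, and $b_*$ on $z$. For $j$ in layer $t$, the coefficient of $y_j$ in $g_v$ is

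$$b_j+\delta_j\bigl(2e_j-(M^{\mathsf T}b^{t+1})_j\bigr)\quad(t<k),\qquad\quad b_j+\delta_j(2e_j+b_*)\quad(t=k).\tag{8}$$

The constant term of $g_v$ has the parity of $b_*$. We call these templates, and those of the unit vectors, *basic*. There are at most $S+n$ of them.

A sequence of integer templates $\tau_1,\dots,\tau_r$ with $r\le R$ is *admissible* if each $\tau_i$ is obtained as follows. Take a real linear combination of $\tau_1,\dots,\tau_{i-1}$ and at most $R$ basic templates. Then replace each entry by the nearest integer in $[-4^R,4^R]$, breaking ties upwards.

**Lemma 4.** *If $\eta$ is small enough and $k$ is large, there exist $\delta\in\{0,1\}^n$ and a rule assigning parities $\alpha_1,\dots,\alpha_r$ to each admissible sequence, with $\alpha_i$ depending only on $\tau_1,\dots,\tau_i$, such that the following holds. Suppose the gradient of $g_v$ is an integer combination of $\tau_1(\delta),\dots,\tau_r(\delta)$, and each $\tau_i(\delta)y$ is an integer of parity $\alpha_i$. Then $g_v(y)$ is an even integer.*

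*Proof.* We first count. Given its predecessors, $\tau_i$ is determined by a choice of basic templates and by the position of a point of $\mathbb R^{2R}$ relative to $4n4^R$ halfspaces. This leaves at most

$$(S+n)^R(4n4^R+1)^{2R}=2^{O(R^2)}$$

possibilities, since $S,n\le2^R$. Let $\mathcal Q$ be the set of all sums modulo 2 of subsets of an admissible sequence. Then $|\mathcal Q|\le2^{O(R^3)}$, and $\mathcal Q$ does not depend on $\delta$. For the rest of the proof, templates are read modulo 2.

Call a template a *check* if it is given by (8) for some $b\in\mathbb F_2^n$ and $b_*\in\mathbb F_2$. The checks form a linear space, on which $\operatorname{val}(C)=b_*$ is a well-defined linear function. Let $d_t(Q,C)$ be the number of positions in layers $t,\dots,k$ at which $Q$ and $C$ differ in at least one of their two entries. Put $\sigma=N/40$.

A check with $b_*=1$ is nonzero at all $N$ positions of layer $k$. Moreover, for $2\le t\le k$,

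$$\text{if a check }C\text{ has }d_{t-1}(C,0)\le4\sigma,\text{ then }d_t(C,0)=0.\tag{9}$$

To see this, note first that $b_*=0$. For each $i\ge t$, the vectors $b^i$ and $M^{\mathsf T}b^i$ can be read from layers $i$ and $i-1$ of $C$, so both have at most $N/10$ nonzero entries. Then (3) gives $b^i=0$.

*Choice of $\delta$.* We claim that some $\delta$ has the following two properties, for all $Q\in\mathcal Q$ and all checks $C$ with $Q(\delta)=C(\delta)$.

(i) If $C$ comes from a node of the tree, then $d_1(Q,C)\le\sigma$.

(ii) If $2\le t\le k$ and $d_{t-1}(Q,C)\le2\sigma$, then $d_t(Q,C)\le\sigma$.

Choose $\delta$ uniformly. If two fixed templates differ at more than $\sigma$ positions, their values agree at all these positions with probability at most $2^{-\sigma}$. So (i) fails with probability at most $|\mathcal Q|S2^{-\sigma}$.

For (ii), fix $Q$ and $t$. By (9), all checks with $d_{t-1}(Q,C)\le2\sigma$ coincide on layers $t,\dots,k$, so there is only one comparison to make. Thus (ii) fails with probability at most $|\mathcal Q|k2^{-\sigma}$. Since $\sigma=k^3/40$ and $R\le\eta k$, the two probabilities sum to less than 1 for small $\eta$ and large $k$. Fix such a $\delta$.

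*Choice of the parities.* For $I\subseteq\{1,\dots,r\}$, write $Q_I=\sum_{i\in I}\tau_i$ and $\alpha_I=\sum_{i\in I}\alpha_i$. We maintain the condition that, for all $I$ and all checks $C$,

$$Q_I(\delta)=C(\delta)\ \text{ and }\ d_{k-r}(Q_I,C)\le\sigma\quad\Longrightarrow\quad\alpha_I=\operatorname{val}(C).\tag{10}$$

This holds for $r=0$, because $\operatorname{val}(C)=1$ implies $d_k(0,C)=N$.

Suppose (10) holds for some $r<R$, and a template $\tau_{r+1}$ is appended. Put $t=k-r\ge2$. Consider the pairs $(I,C)$ with $I\subseteq\{1,\dots,r+1\}$, $Q_I(\delta)=C(\delta)$ and $d_{t-1}(Q_I,C)\le\sigma$. Those with $r+1\notin I$ satisfy $\alpha_I=\operatorname{val}(C)$ already. Each of the others prescribes a value of $\alpha_{r+1}$, and we must show that the prescriptions agree.

Let $(I,C)$ and $(I',C')$ be two such pairs, and let $J\subseteq\{1,\dots,r\}$ be the symmetric difference of $I$ and $I'$. Then $Q_J(\delta)=(C+C')(\delta)$ and $d_{t-1}(Q_J,C+C')\le2\sigma$. Property (ii) gives $d_t(Q_J,C+C')\le\sigma$. By (10),

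$$\alpha_J=\operatorname{val}(C)+\operatorname{val}(C'),$$

which says that the two prescriptions agree. If there is no prescription, we set $\alpha_{r+1}=0$. This establishes (10) for $r+1$.

Finally, let the gradient of $g_v$ be $\sum_im_i\tau_i(\delta)$, where the sum is now over the integers. Let $C$ be the check of $v$, and let $I=\{i\mid m_i\text{ odd}\}$. Then $Q_I(\delta)=C(\delta)$, so (i) and (10) give $\alpha_I=\operatorname{val}(C)$. The linear part of $g_v(y)$ has parity $\alpha_I$, and its constant term has parity $\operatorname{val}(C)$. Hence $g_v(y)$ is even. $\square$

*Proof of Theorem 3(b).* Fix $\delta$ as in Lemma 4. Start from the state with $r=0$ and $K=[0,W]^n$, which has mass 1 and width $W$. We maintain an admissible sequence with $\tau_i(\delta)=f_i$, and we keep $a_i\equiv\alpha_i\pmod 2$.

While $|U(K)|\ge2$, apply Lemma 2 and then Lemma 3. For each new $f_i$, take the linear combination in Lemma 3(a), apply it to the corresponding templates, and round. Since $\|f_i\|_\infty\le4^R$, this extends the admissible sequence by a template with $\tau_i(\delta)=f_i$. Use the parities supplied by Lemma 4 in Lemma 3(b).

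After $\rho$ applications of Lemma 2, the mass is at least $(5S)^{-\rho}W^{-r/2}$. There are at most $\lceil\log_{4/3}S\rceil$ applications, so (5) ensures that the hypothesis of Lemma 3 always holds.

We end with a state of width at least $n^8$ in which all points of $K$ stop at one node $v$. Thus $0<g_v<2$ on $K$. The width forces the gradient of $g_v$ to lie in the span of $f_1,\dots,f_r$. It is an integer combination of them, because they extend to a basis of $\mathbb Z^n$. By Lemma 4, $g_v$ is an even integer on $K$, a contradiction.

So (5) fails, which proves the bound for split trees. Lemma 1 gives the bound for branch-and-cut. $\square$

## 8. Conclusion

We have shown that branching over sublattices can give exponentially shorter proofs than branch-and-cut with arbitrary splits, even when all coefficients and ranges are polynomially bounded. When ranges are unrestricted, removing $c$ branchings on prime moduli can raise the size of a tree to the power $c+1$, and never costs more. In both families, a congruence records a fact that holds for different reasons in different cases, so that it need be proved only once.

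Three questions remain. Our separations use general integer variables, and we have not shown an exponential gap for 0-1 problems. The lower bound of Corollary 1(b) applies to trees that enumerate residues, and does not cover methods that retain remainders as new variables, such as the congruence cuts of [20]. Finally, our results concern the existence of short proofs, and they leave open how a solver should select the congruences on which to branch.

## References

[1] Basu, A., M. Conforti, M. Di Summa, and H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization II, *Combinatorica* **42** (2022) 971–996.

[2] Basu, A., K. Martin, C. T. Ryan, and G. Wang, Mixed-integer linear representability, disjunctions, and Chvátal functions: modeling implications, arXiv:1711.07028 (2017).

[3] Beame, P., N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, and R. Robere, Stabbing planes, *Innovations in Theoretical Computer Science* (2018).

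[4] Ben-Sasson, E., R. Impagliazzo, and A. Wigderson, Near optimal separation of tree-like and general resolution, *Combinatorica* **24** (2004) 585–603.

[5] Braun, K., An exponential lower bound for the bit pigeonhole principle in resolution over parities, arXiv:2609.23015 (2026).

[6] Dadush, D., and S. Tiwari, On the complexity of branching proofs, *Computational Complexity Conference* (2020).

[7] Dantchev, S., N. Galesi, A. Ghani, and B. Martin, Depth lower bounds in stabbing planes for combinatorial principles, *Symposium on Theoretical Aspects of Computer Science* (2022).

[8] Dash, S., N. B. Dobbs, O. Günlük, T. J. Nowicki, and G. M. Świrszcz, Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming, *Mathematical Programming* **145** (2014) 483–508.

[9] Dey, S. S., Y. Dubey, and M. Molinaro, Lower bounds on the size of general branch-and-bound trees, *Mathematical Programming* **198** (2023) 539–559.

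[10] Eisenbrand, F., and T. Rothvoss, A parameterized linear formulation of the integer hull, arXiv:2501.02347 (2025).

[11] Fleming, N., M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson, On the power and limitations of branch and cut, *Computational Complexity Conference* (2021).

[12] Garg, A., M. Göös, P. Kamath, and D. Sokolov, Monotone circuit lower bounds from resolution, *ACM Symposium on Theory of Computing* (2018).

[13] Gläser, M., and M. E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, *ACM-SIAM Symposium on Discrete Algorithms* (2024).

[14] Grigoriev, D., Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoretical Computer Science* **259** (2001) 613–622.

[15] Itsykson, D., and D. Sokolov, Resolution over linear equations modulo two, *Annals of Pure and Applied Logic* **171** (2020).

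[16] Kannan, R., and L. Lovász, Covering minima and lattice-point-free convex bodies, *Annals of Mathematics* **128** (1988) 577–602.

[17] Ligthart, K., Value functions of separable convex integer programs are periodically convex, arXiv:2606.30330 (2026).

[18] Spira, P. M., On time-hardware complexity tradeoffs for Boolean functions, *Fourth Hawaii International Symposium on System Sciences* (1971) 525–527.

[19] Williams, H. P., Fourier-Motzkin elimination extension to integer programming problems, *Journal of Combinatorial Theory A* **21** (1976) 118–123.

[20] Williams, H. P., and J. N. Hooker, Integer programming as projection, *Discrete Optimization* **22** (2016) 291–311.
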